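# Online Learning with Prior Knowledge: A Proof by a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Megiddo showed that a decision maker who sees a $d$-dimensional state before each decision can compete with every Lipschitz mapping from states to decisions, with regret $O(T^{1-1/(d+2)})$. Existing proofs treat each cell of an $\varepsilon$-net as a separate learning problem, quote a regret bound for it, and recombine the cells. We give a proof that follows one potential through the rounds and uses no earlier regret bound. It applies to the original algorithm, for general convex costs and metric state spaces, once the step size is corrected. A correction is necessary: we show that the theorem is false for the step size as printed.

## 1 Introduction

Suppose a utility must decide every morning how much power to buy, and may first read the thermometer. At the end of the year it compares its costs with those of the best rule that prescribes similar purchases at similar temperatures. Hazan and Megiddo [HM07] formalized this comparison as *$L$-regret*. Their main result, Theorem 4, bounds the $L$-regret of an algorithm that stores a decision at each point of a net of observed states and improves the stored decisions by gradient steps. In this paper we ask how little is needed to prove it.

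The original proof groups the rounds by their nearest net point and introduces the best fixed decision of each group. It then quotes Zinkevich's regret theorem [Zin03] for each group, compares the group's best decision with the Lipschitz rule, and adds the resulting square roots by concavity.

The simplest version of this proof that we know is due to De Rosa, Orabona and Cesa-Bianchi [DOC15, Lemma 2], for the absolute loss. They evaluate the competing rule at the center of each cell, as we shall. They retain the steps above, with a different local learner, and add a correction for the round in which a cell is created. Later work also argues cell by cell [KCB17, KCB20]. For scalar decisions, chaining gives better rates, through different algorithms and longer proofs [CBGGG17, LGW25].

We do not group the rounds. Instead we measure how close the whole table of decisions is to the competing rule. Regret in a round pushes this measure up, and the size of the table caps it. This removes the local optima, the visit counts, the quoted regret theorem, the concavity step and the correction for new cells. What remains is to expand one square and count the net.

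The ingredients are standard. Squared distance is the classical measure of progress for gradient descent [CBLW96, Zin03], and the first inequality in (5) below comes from those analyses. Regarding a table as one parameter vector is also familiar; see the discussion in [LGW25, Section 2.2]. Our contribution is to observe that one such potential, arranged so that inserting a point never lowers it, proves the entire theorem.

Section 2 fixes the model. Section 3 contains the proof, followed by extensions that the proof does not need. Section 4 shows why the printed statement must be amended.

## 2 Preliminaries

Decisions lie in a compact convex set $\mathcal P\subset\mathbb R^n$ of diameter $D>0$. States lie in a metric space $(\mathcal I,\Delta)$ of diameter $W>0$. In round $t=1,\dots,T$ the decision maker sees a state $\mathbf k_t$, chooses $\mathbf x_t\in\mathcal P$, and then learns a convex cost $f_t:\mathcal P\to\mathbb R$. We write $\mathbf g_t$ for a gradient or subgradient of $f_t$ at $\mathbf x_t$, and assume $\|\mathbf g_t\|\le G$ for some $G>0$. States and costs are otherwise arbitrary.

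**Definition 1** *For $L>0$, let $X_L$ be the set of $L$-Lipschitz mappings $\mathbf u:\mathcal I\to\mathcal P$. The $L$-regret is*
$$\sup_{\mathbf u\in X_L}\ \sum_{t=1}^T\big[f_t(\mathbf x_t)-f_t(\mathbf u(\mathbf k_t))\big].$$

**Dimension.** That $\mathcal I$ has dimension $d$ means the following. There is a constant $C\ge1$ such that, for every $\varepsilon>0$, every set $\mathcal N\subseteq\mathcal I$ with pairwise distances greater than $\varepsilon$ satisfies
$$|\mathcal N|\le\max\{1,\ C(W/\varepsilon)^d\}.\tag{1}$$
This is the property used in [HM07], where $C$ is taken to be $1$. Every $\mathcal I\subset\mathbb R^d$ has it with $C=3^d$. Indeed, if $|\mathcal N|\ge2$ then $\varepsilon<W$, and the balls of radius $\varepsilon/2$ around the points of $\mathcal N$ are disjoint and lie in one ball of radius $3W/2$.

**Projection.** Let $\Pi(\mathbf z)$ be the point of $\mathcal P$ nearest to $\mathbf z$. Then $\|\Pi(\mathbf z)-\mathbf v\|\le\|\mathbf z-\mathbf v\|$ for every $\mathbf v\in\mathcal P$, because minimality gives $(\mathbf z-\Pi(\mathbf z))^\top(\Pi(\mathbf z)-\mathbf v)\ge0$.

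## 3 The regret bound

### 3.1 The algorithm and its analysis

The following is algorithm Alg2 of [HM07], with its radius $\varepsilon$ and step size $\eta$ left as parameters. It keeps a set $\mathcal N$ of states, initially empty, and a table $\mathcal M:\mathcal N\to\mathcal P$.

**Algorithm Alg2$(\varepsilon,\eta)$.** In round $t$:

- *Play.* Find a point $\tilde{\mathbf k}_t\in\mathcal N$ nearest to $\mathbf k_t$ and play $\mathbf x_t=\mathcal M(\tilde{\mathbf k}_t)$. In the first round, play any point of $\mathcal P$.
- *Insert.* If $t>1$ and $\Delta(\tilde{\mathbf k}_t,\mathbf k_t)\le\varepsilon$, let $\mathbf c_t=\tilde{\mathbf k}_t$. Otherwise let $\mathbf c_t=\mathbf k_t$, and insert it into $\mathcal N$ with $\mathcal M(\mathbf c_t)=\mathbf x_t$.
- *Update.* Overwrite $\mathcal M(\mathbf c_t)$ with $\mathbf y_t=\Pi(\mathbf x_t-\eta\mathbf g_t)$.

In every round $\Delta(\mathbf c_t,\mathbf k_t)\le\varepsilon$, and the update changes one entry from $\mathbf x_t$ to $\mathbf y_t$. The points of $\mathcal N$ are more than $\varepsilon$ apart, so (1) applies. In the bounds below, $|\mathcal N|$ is the final size of the net.

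**Theorem 1** *For every $\delta>0$, Alg2 with $\varepsilon=\delta/L$ and $\eta=\delta/G$ satisfies*
$$L\text{-regret}\ \le\ \frac{G}{2\delta}\Big(|\mathcal N|D^2+3\delta^2T\Big).\tag{2}$$
*In particular, for $\delta=\max\big\{D/\sqrt T,\ \big(C(LW)^dD^2/T\big)^{1/(d+2)}\big\}$,*
$$L\text{-regret}\ \le\ 2G\delta T\ =\ 2G\max\Big\{D\sqrt T,\ \ C^{\frac1{d+2}}(LW)^{1-\frac2{d+2}}D^{\frac2{d+2}}\,T^{1-\frac1{d+2}}\Big\}.\tag{3}$$

The single length $\delta$ bounds both the distance a gradient step moves an entry and the change in the competing rule between $\mathbf k_t$ and $\mathbf c_t$.

*Proof.* Fix $\mathbf u\in X_L$, let $r_t=f_t(\mathbf x_t)-f_t(\mathbf u(\mathbf k_t))$, and consider
$$\Phi=\sum_{\mathbf c\in\mathcal N}\Big(D^2-\|\mathcal M(\mathbf c)-\mathbf u(\mathbf c)\|^2\Big).$$
Initially $\Phi=0$. Every term lies in $[0,D^2]$, so an insertion never lowers $\Phi$, and always $\Phi\le|\mathcal N|D^2$.

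In round $t$ put $\mathbf v=\mathbf u(\mathbf c_t)$. Then $\|\mathbf v-\mathbf u(\mathbf k_t)\|\le L\varepsilon=\delta$, so by convexity
$$r_t\le\mathbf g_t^\top(\mathbf x_t-\mathbf u(\mathbf k_t))\le\mathbf g_t^\top(\mathbf x_t-\mathbf v)+G\delta.\tag{4}$$
Since $\|\mathbf y_t-\mathbf v\|\le\|\mathbf x_t-\mathbf v-\eta\mathbf g_t\|$, the update changes $\Phi$ by
$$\|\mathbf x_t-\mathbf v\|^2-\|\mathbf y_t-\mathbf v\|^2\ \ge\ 2\eta\,\mathbf g_t^\top(\mathbf x_t-\mathbf v)-\eta^2\|\mathbf g_t\|^2\ \ge\ 2\eta r_t-3\delta^2.\tag{5}$$
Summing over the rounds gives $2\eta\sum_t r_t-3\delta^2T\le|\mathcal N|D^2$, which is (2). For the stated $\delta$, (1) gives $|\mathcal N|D^2\le\delta^2T$, and (3) follows. ∎

Theorem 4 of [HM07] uses the radius $\varepsilon_0$ and asserts $L$-regret $O(B)$, where
$$\varepsilon_0=W(D/L)^{\frac2{d+2}}T^{-\frac1{d+2}},\qquad B=WGL^{1-\frac2{d+2}}D^{\frac2{d+2}}T^{1-\frac1{d+2}}.$$
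It follows by substitution.

**Corollary 2 (Hazan and Megiddo)** *For $T\ge(D/L)^2$, Alg2 with radius $\varepsilon_0$ and step size $L\varepsilon_0/G$ has $L$-regret at most $\frac12(3+C/W^2)\,B$.*

*Proof.* Take $\delta=L\varepsilon_0$ in (2). Then $G\delta T=B$. Since $\varepsilon_0\le W$, (1) gives $|\mathcal N|D^2\le C\delta^2T/W^2$. ∎

The algorithm in [HM07] is stated for the cube $[0,1]^d$, where $W\ge1$ and the factor is at most $(3+C)/2$.

*Remark 1.* The tuning in Theorem 1 gives more than the original one. It holds for all $L$, $W$ and $T$, and in Euclidean space its constant is independent of the dimension, since $C^{1/(d+2)}<3$. For $\mathcal I\subset\mathbb R^d$, $W\ge1$ and $T\ge(D/L)^2$, the bound (3) is at most $6B$.

### 3.2 Extensions

**States of low dimension.** We applied (1) only to observed states. If these lie in an $r$-dimensional subspace, then $r$ replaces $d$ throughout. This gives Corollary 5 of [HM07].

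**Varying parameters.** Because the terms of $\Phi$ are nonnegative, they may be given weights that grow over time.

**Proposition 3** *Let round $t$ use radius $\varepsilon_t$ and step size $\eta_t>0$, where the step sizes applied to any one entry are nonincreasing. If $\eta(\mathbf c)$ is the last step size applied to $\mathbf c$, then*
$$L\text{-regret}\le\sum_{\mathbf c\in\mathcal N}\frac{D^2}{2\eta(\mathbf c)}+\sum_{t=1}^T\Big(GL\varepsilon_t+\frac{\eta_t}{2}\|\mathbf g_t\|^2\Big).$$

*Proof.* Divide the term of $\mathbf c$ in $\Phi$ by $2\eta(\mathbf c)$, setting $\eta(\mathbf c_t)=\eta_t$ just before the update in round $t$. Neither this change nor an insertion lowers $\Phi$. By (4), with $L\varepsilon_t$ for $\delta$, and the first inequality of (5), the update changes $\Phi$ by at least $r_t-GL\varepsilon_t-\eta_t\|\mathbf g_t\|^2/2$. At the end, $\Phi\le\sum_{\mathbf c}D^2/(2\eta(\mathbf c))$. ∎

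**A step size for each cell.** The proof in [HM07] treats each cell as running its own tuned gradient descent. This suggests a second repair of the algorithm, which uses step size $D/(G\sqrt j)$ for the $j$-th update of an entry. If $\mathbf c$ is updated $T_{\mathbf c}$ times, Proposition 3 and $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ bound the $L$-regret with radius $\varepsilon_0$ by
$$\tfrac32GD\sum_{\mathbf c}\sqrt{T_{\mathbf c}}+B\ \le\ \tfrac32GD\sqrt{|\mathcal N|T}+B\ \le\ \Big(1+\frac{3\sqrt C}{2W}\Big)B$$
for $T\ge(D/L)^2$. The theorem therefore holds under either repair.

**Unknown $T$ and $G$.** We can shrink the radius over time, as in [KO13, DOC15]. Let $\delta_t$ be the value of $\delta$ in (3) for horizon $t$, and let $G_t=\max_{s\le t}\|\mathbf g_s\|$. Use $\varepsilon_t=\delta_t/L$ and $\eta_t=\delta_t/G_t$. While $G_t=0$ we have $r_t\le0$, so we take no step and give the entries weight zero.

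The net points are more than $\varepsilon_T$ apart, so $|\mathcal N|D^2\le\delta_T^2T$. Also $\delta_t\le\delta_T\sqrt{T/t}$, so $\sum_t\delta_t\le2\delta_TT$. Since $\eta(\mathbf c)\ge\delta_T/G$, Proposition 3 gives, for every $T$,
$$L\text{-regret}\le\tfrac12G\delta_TT+\tfrac32G\sum_t\delta_t\le\tfrac72G\delta_TT.$$

## 4 Limitations of the original statement

Corollary 2 departs from the printed theorem in its step size, and it makes explicit what happens when $L$ or $W$ is small. Neither issue comes from our method of proof.

The step size printed in [HM07] is $1/\sqrt T$. It is too small, because the $T$ steps are shared among many entries.

**Lemma 4** *Fix $d\ge1$, and let $\mathcal I=[0,1]^d$, $\mathcal P=[-1,1]$ and $L=G=1$. The worst-case $L$-regret of Alg2$(\varepsilon_0,1/\sqrt T)$ is $\Omega(T^{5/6})$ if $d=1$, and $\Omega(T)$ if $d\ge2$. In particular, it is not $O(B)$.*

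*Proof.* By symmetry assume $x_1\ge0$. The grid of spacing $2\varepsilon_0$ in $\mathcal I$ has $N=\Theta(T^{d/(d+2)})$ points. Present each of them once with zero cost. All are inserted, each with entry $x_1$.

Next present each point $s=\lfloor\frac12\min\{\sqrt T,\,T/N\}\rfloor$ times with cost $f(x)=x$. For large $T$ we have $N+Ns\le T$, and we give the remaining rounds zero cost.

No entry falls below $-s/\sqrt T\ge-\frac12$. The regret against the constant rule $-1$ is therefore at least $Ns/2=\Omega(\min\{N\sqrt T,\,T\})$. ∎

**Lemma 5** *No algorithm has $L$-regret $O(B)$ uniformly as $L\to0$ or as $W\to0$.*

*Proof.* Let $\mathcal P=[-1,1]$ and $f_t(x)=\sigma_tx$, with independent uniform signs $\sigma_t$ and a fixed state. Every algorithm has expected cost zero. Constant rules belong to $X_L$, so the expected $L$-regret is at least $\mathbf E|\sum_t\sigma_t|$. This is positive and independent of $L$ and $W$, whereas $B$ tends to zero with either of them. ∎
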